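# A SHORT PROOF OF FAITHFUL RULE EXTRACTION FOR TABULAR DATA CELL COMPLETION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Multi-Chain (MC) model fills a missing table cell by comparing a weighted count of paths with a threshold. The main theorem of *Faithful Rule Learning for Tabular Data Cell Completion* states that an explicit algorithm turns every such model into an equivalent Datalog program. We give a short, self-contained proof for the same models and the same algorithm. Rules and predictions are both described by arrays of path counts, and a rule makes a prediction exactly when its array lies below that of the prediction. Completeness then follows from one chain of inequalities for a minimal array whose weight exceeds the threshold. The running time printed in the theorem is false without qualification. We give a counterexample, prove a general bound, and recover the printed one under explicit conditions.

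## 1 INTRODUCTION

When a learned model fills an empty cell of a table, its user may need to know why. A set of rules answers this question reliably if it is *faithful*, meaning that it agrees with the model on every input. Faithfulness has been studied for the knowledge graph models Neural-LP (Yang et al., 2017; Tena Cucala et al., 2022) and DRUM (Sadeghian et al., 2019; Wang et al., 2024). Anonymous (n.d.), cited below as FRL, extends this work to tables of any arity. Its Theorem 4.4 establishes faithful rule extraction for MC models.

The proof in FRL uses a lemma on the model, a corollary, and two auxiliary propositions on the algorithm. It then proves soundness in two cases, according to whether a conjunction is empty. It proves completeness in two more, constructing different rules according to whether some path count exceeds its cutoff. Each of these four cases also distinguishes whether the predicted constant already occurs in the row.

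Two observations remove these distinctions. First, an equality between constants is a path of length zero, in rules as well as in the model, so applying a rule amounts to comparing two arrays. Second, a prediction can be explained by discarding paths for as long as their total weight stays above the threshold. What remains automatically respects every cutoff. This is the classical passage to minimal true points of a threshold function (Muroga, 1971).

Our contributions are: (i) a proof of faithfulness from two short lemmas and one chain of inequalities, using no outside result (Sections 3 and 4); (ii) a corrected running time, with a counterexample to the printed one (Section 4.2); and (iii) a faithful subprogram with short rules, obtained from the same inequalities (Section 4.3). All proofs are in Appendix B.

## 2 BACKGROUND

**Tabular Data Cell Completion.** Fix predicates $P_1,\dots,P_\delta$ with arities $|P_k|\ge2$, and let $\nu$ be the largest arity. A database is encoded as a finite set $\mathcal D$ of facts. A complete row of table $h$ is a fact over $P_h$. A row whose $t$-th cell is missing is a fact $P_h^t(\mathbf c)$ over an auxiliary predicate, where $\mathbf c=(c_r)_{r\in R}$ and $R=\{1,\dots,|P_h|\}\setminus\{t\}$.

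We call $(h,t)$ a *target*. A *candidate* for it is a pair $(\mathbf c,a)$ with $P_h^t(\mathbf c)\in\mathcal D$ and $a$ a constant of $\mathcal D$. Inserting $a$ in position $t$ gives the fact $P_h(\mathbf c[a])$. We usually leave the target out of the notation.

**Datalog.** As in FRL, a rule has a head atom and a body that is a conjunction of atoms and of disjunctions of inequalities $z\not\approx z'$. An inequality between constants holds when they differ. A rule *derives* a fact on $\mathcal D$ if some assignment of constants of $\mathcal D$ to its variables makes the body true in $\mathcal D$ and turns the head into that fact. A *program* is a finite set of rules, each applied once. It is *faithful* to a model if, on every $\mathcal D$, it derives exactly the facts that the model predicts.

**Arrays.** We include $0$ in $\mathbb N$ and compare arrays entry by entry.

## 3 MODEL FOR CELL COMPLETION

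This section recalls the MC model and expresses its score through a single array of path counts.

### 3.1 MODEL DEFINITION

A *link* is a triple $(k,p,q)$ where $p\ne q$ are positions of $P_k$. Let $\Lambda$ be the set of links. Each link has a 0/1 matrix indexed by the constants of $\mathcal D$: we set $\mathbf M_{(k,p,q)}(e,e')=1$ exactly when some $P_k$-fact of $\mathcal D$ has $e$ in position $p$ and $e'$ in position $q$. An additional *idle symbol* $\circ$ has the identity matrix as $\mathbf M_\circ$.

**Definition 3.1** (FRL). An *MC model* $\mathcal M$ of rank $N\ge1$ and depth $L\ge1$ consists of a threshold $\beta\ge0$ and, for each target, parameters $\mathbf b(i,j,d)\in[0,1]$ with $1\le i\le N$, $1\le j\le L$ and $d\in\Lambda\cup\{\circ\}$. The *score* of a candidate is

$$s(\mathbf c,a)=\sum_{r\in R}\sum_{i=1}^N\Big(\prod_{j=1}^L\ \sum_{d\in\Lambda\cup\{\circ\}}\mathbf b(i,j,d)\,\mathbf M_d\Big)(c_r,a),\tag{1}$$

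with the matrices multiplied from left to right. The model predicts the facts $P_h(\mathbf c[a])$ of the candidates with $s(\mathbf c,a)>\beta$.

### 3.2 MODEL INTERPRETATION

A *path schema* is a word over $\Lambda$ of length at most $L$. Let $\Omega$ be the set of path schemas, including the empty word $\top$. For $\omega=\omega_1\cdots\omega_\ell$, an *$\omega$-path* from $e_0$ to $e_\ell$ is a sequence of constants $e_0,\dots,e_\ell$ with $\mathbf M_{\omega_j}(e_{j-1},e_j)=1$ for $1\le j\le\ell$. In particular, a $\top$-path from $e$ to $e'$ exists exactly when $e=e'$.

**Definition 3.2.** A *profile* is an array $\mathbf m\in\mathbb N^{R\times\Omega}$ with $\mathbf m(r,\omega)\le1$ whenever $|\omega|\le1$. For a candidate $(\mathbf c,a)$, let $\mathbf n_{\mathbf c,a}(r,\omega)$ be the number of $\omega$-paths from $c_r$ to $a$.

The array $\mathbf n_{\mathbf c,a}$ is a profile, because a path of length at most one is determined by its endpoints. For a word $\mathbf d=d_1\cdots d_L$ over $\Lambda\cup\{\circ\}$, let $\bar{\mathbf d}\in\Omega$ be the result of deleting its idle symbols. Schemas and profiles receive the nonnegative weights

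$$\mathtt{wt}(\omega)=\sum_{\mathbf d:\,\bar{\mathbf d}=\omega}\ \sum_{i=1}^N\prod_{j=1}^L\mathbf b(i,j,d_j),\qquad \mathtt{wt}(\mathbf m)=\sum_{r\in R}\sum_{\omega\in\Omega}\mathbf m(r,\omega)\,\mathtt{wt}(\omega).\tag{2}$$

**Lemma 3.3.** *Every candidate satisfies $s(\mathbf c,a)=\mathtt{wt}(\mathbf n_{\mathbf c,a})$.*

This is FRL's Lemma 3.4 in our notation. We reprove it by multiplying out Equation 1.

## 4 FAITHFUL RULE EXTRACTION FROM MINIMAL PROFILES

We now attach a rule to each profile, recall the extraction algorithm, and state the main theorem.

### 4.1 MULTICHAIN RULES

Let $\omega$ have length $\ell\ge1$. Its *chain* from $x$ to $y$ is a conjunction of $\ell$ atoms with *linking variables* $z_0=x,z_1,\dots,z_\ell=y$. If $\omega_j=(k,p,q)$, the $j$-th atom has predicate $P_k$, with $z_{j-1}$ in position $p$ and $z_j$ in position $q$. Every other position holds a variable that occurs nowhere else.

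**Definition 4.1** (FRL). The *multichain conjunction* $\Phi_\omega^u(x,y)$ consists of $u$ copies of this chain, sharing only $x$ and $y$. For every two copies, with linking variables $z_j$ and $z'_j$, it also contains $\bigvee_{j=1}^{\ell-1}z_j\not\approx z'_j$. For $u=0$ it is empty.

**Definition 4.2.** Given a profile $\mathbf m$, put $x'_r=y$ if $\mathbf m(r,\top)=1$ and $x'_r=x_r$ otherwise. With $\mathbf x'=(x'_r)_{r\in R}$, the rule $\rho_{\mathbf m}$ is

$$P_h(\mathbf x'[y])\leftarrow P_h^t(\mathbf x')\wedge\bigwedge_{r\in R}\ \bigwedge_{\omega\ne\top}\Phi_\omega^{\mathbf m(r,\omega)}(x'_r,y),$$

where different multichain conjunctions share only head variables.

**Lemma 4.3.** *The facts derived by $\rho_{\mathbf m}$ are exactly the facts $P_h(\mathbf c[a])$ for which $(\mathbf c,a)$ is a candidate with $\mathbf m\le\mathbf n_{\mathbf c,a}$.*

### 4.2 FAITHFUL RULE EXTRACTION FOR AN MC MODEL

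The algorithm bounds each entry of a profile by a *cutoff*. We set $C_\top=1$ and, following FRL for $\omega\ne\top$,

$$C_\omega=\begin{cases}0&\text{if }\mathtt{wt}(\omega)=0,\\ 1&\text{if }\mathtt{wt}(\omega)>0\text{ and }|\omega|=1,\\ \lfloor\beta/\mathtt{wt}(\omega)\rfloor+1&\text{if }\mathtt{wt}(\omega)>0\text{ and }|\omega|\ge2.\end{cases}\tag{3}$$

Algorithm 1 is that of FRL, whose line numbers appear in brackets. FRL stores each conjunction twice, the second time with $x$ replaced by $y$ and with $\mathtt{wt}(\top)$ added to its weight. We record this choice in the entry $\mathbf u(\top)\in\{0,1\}$. Appendix C lists the conventions under which we read the original.

> **Algorithm 1:** Rule extraction for an MC model (FRL).
>
> **Input:** An MC model $\mathcal M$ and a threshold $\gamma$.
>
> **Output:** A program $\mathcal R_{\mathcal M}$, initially empty.
>
> For each target $(h,t)$:
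>
> 1. Compute the weights $\mathtt{wt}(\omega)$ of Equation 2 in one pass over the words $\mathbf d$. [3–8]
> 2. Compute the cutoffs of Equation 3. [9–10]
> 3. For each $\mathbf u\in\prod_{\omega\in\Omega}\{0,\dots,C_\omega\}$, store the conjunction $\bigwedge_{\omega\ne\top}\Phi_\omega^{\mathbf u(\omega)}(x,y)$, with $x$ replaced by $y$ if $\mathbf u(\top)=1$, and the weight $\sum_\omega\mathbf u(\omega)\mathtt{wt}(\omega)$. [11–15]
> 4. For each choice of one such vector $\mathbf m(r,\cdot)$ per $r\in R$, add up the stored weights. If the sum $\mathtt{wt}(\mathbf m)$ exceeds $\gamma$, assemble $\rho_{\mathbf m}$ from the stored conjunctions and add it to $\mathcal R_{\mathcal M}$. [16–20]

Let $C$ be the largest cutoff over all targets, let $W=|\Omega|$, and let $\Delta=\delta^L\nu^{2L}$. As in FRL, one step pays for an arithmetic operation, the creation of an atom or inequality, or a reference to a stored conjunction.

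**Theorem 4.4.** *If $\gamma=\beta$, then $\mathcal R_{\mathcal M}$ is faithful to $\mathcal M$. The number of steps of Algorithm 1 is*

$$\mathcal O\Big(\delta\nu\big(NL\Delta+LWC^2(C+1)^W+\nu\,(C+1)^{(\nu-1)W}\big)\Big).\tag{4}$$

*For fixed rank $N$, this is $\mathcal O(C^\Delta)$ whenever $C\ge2$ and $L\ge\nu\ln(8\nu)$.*

To see the idea, suppose that $\beta=0.5$ and that a candidate has seven paths of one schema with weight $0.3$, and four of another with weight $0$. Both counts exceed their cutoffs, which are $2$ and $0$. Discarding paths while the weight stays above $\beta$ leaves two of the first kind and none of the second. The algorithm has enumerated this profile.

The faithfulness statement is exactly that of FRL. Bound 4 is the one FRL derives in its Equation 9, except that we keep the base $C+1$, since counters start at zero. FRL then shortens it to $\mathcal O(C^\Delta)$ without conditions. This last step fails even when every parameter other than $C$ is fixed.

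**Proposition 4.5.** *For every integer $C\ge1$ there is an MC model with $\delta=N=1$, $\nu=4$, $L=2$ and largest cutoff $C$ on which Algorithm 1 takes at least $C^{432}$ steps, although $\Delta=256$.*

### 4.3 A FAITHFUL SUBPROGRAM WITH SHORT RULES

Call a profile *minimal* if its weight exceeds $\beta$, but lowering any positive entry by one brings the weight to at most $\beta$. These are the only profiles that the completeness proof needs.

**Corollary 4.6.** *For $\gamma=\beta$, the rules of minimal profiles form a faithful subset of $\mathcal R_{\mathcal M}$. Each has at most $C$ chains of length two or more, counted over all positions and schemas together.*

By comparison, Algorithm 1 allows up to $C$ such chains for every position and every schema separately.

## 5 LIMITATIONS AND FUTURE WORK

The printed running time holds only under conditions, and we have not optimised those in Theorem 4.4. We do not treat FRL's secondary results on fixed databases and on max aggregation. Like the original proof, ours relies on nonnegative weights. A natural next step is to generate the minimal profiles directly, for instance with the methods of Boros et al. (2002), and to measure the saving on trained models.

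## REFERENCES

Anonymous. Faithful rule learning for tabular data cell completion. Manuscript, n.d. Cited as FRL.

E. Boros, K. Elbassioni, V. Gurvich, L. Khachiyan, and K. Makino. Dual-bounded generating problems: All minimal integer solutions for a monotone system of linear inequalities. *SIAM Journal on Computing*, 31(5), 2002.

P. Buneman, S. Khanna, and W.-C. Tan. Why and where: A characterization of data provenance. In *ICDT*, 2001.

M. Morris, D. J. Tena Cucala, and B. Cuenca Grau. Logical expressivity and explanations for monotonic GNNs with scoring functions. arXiv:2508.14091, 2025.

S. Muroga. *Threshold Logic and Its Applications*. Wiley, 1971.

A. Sadeghian, M. Armandpour, P. Ding, and D. Z. Wang. DRUM: End-to-end differentiable rule mining on knowledge graphs. In *NeurIPS*, 2019.

D. J. Tena Cucala, B. Cuenca Grau, and B. Motik. Faithful approaches to rule learning. In *KR*, 2022.

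D. Tena Cucala, B. Cuenca Grau, B. Motik, and E. V. Kostylev. On the correspondence between monotonic max-sum GNNs and Datalog. In *KR*, 2023. arXiv:2305.18015.

R. B. Thapa and S. Staab. Causality and minimal supports in recursive Datalog. arXiv:2607.16443, 2026.

X. Wang, D. J. Tena Cucala, B. Cuenca Grau, and I. Horrocks. Faithful rule extraction for differentiable rule learning models. In *ICLR*, 2024.

F. Yang, Z. Yang, and W. W. Cohen. Differentiable learning of logical rules for knowledge base reasoning. In *NeurIPS*, 2017.

## A EXTENDED RELATED WORKS

**Faithful Rule Learning.** The model, rules, cutoffs and algorithm above are all due to FRL. Its closest predecessor is Wang et al. (2024), who obtain faithful programs for DRUM on binary relations by counting paths with inequalities. The matrix expansion in Lemma 3.3 already underlies Neural-LP and DRUM. Replacing an unbounded nonnegative sum by a bounded one is also central to the Datalog characterisations of monotonic graph neural networks (Tena Cucala et al., 2023; Morris et al., 2025).

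**Minimal Witnesses.** Describing a monotone condition by its minimal solutions is standard for threshold functions (Muroga, 1971) and integer inequalities (Boros et al., 2002). In databases it appears as minimal witnesses and minimal supports (Buneman et al., 2001; Thapa & Staab, 2026). We claim only its use, together with Lemma 4.3, to shorten this proof.

**Comparison with the Original Proof.** FRL builds or dismantles rule groundings separately for soundness and for each completeness case. Here groundings occur only in Lemma 4.3, and Equation 5 below replaces both completeness cases. It also closes a small gap. FRL's first completeness case infers $C_\omega\mathtt{wt}(\omega)>\beta$ from a path count above $C_\omega$, which fails when $\mathtt{wt}(\omega)=0$. A minimal profile never uses such a schema, so no extra case is needed.

## B PROOFS

**Lemma 3.3.** *Every candidate satisfies $s(\mathbf c,a)=\mathtt{wt}(\mathbf n_{\mathbf c,a})$.*

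*Proof.* Multiplying out Equation 1 gives

$$s(\mathbf c,a)=\sum_{r\in R}\sum_{\mathbf d}\Big(\sum_{i=1}^N\prod_{j=1}^L\mathbf b(i,j,d_j)\Big)\,(\mathbf M_{d_1}\cdots\mathbf M_{d_L})(c_r,a).$$

The idle factors are identity matrices and can be deleted. By the definition of matrix multiplication, the $(c_r,a)$ entry of the remaining, possibly empty, product counts the $\bar{\mathbf d}$-paths from $c_r$ to $a$. Collecting the words with the same $\bar{\mathbf d}$ gives $\mathtt{wt}(\mathbf n_{\mathbf c,a})$. $\square$

**Lemma 4.3.** *The facts derived by $\rho_{\mathbf m}$ are exactly the facts $P_h(\mathbf c[a])$ for which $(\mathbf c,a)$ is a candidate with $\mathbf m\le\mathbf n_{\mathbf c,a}$.*

*Proof.* Because of the atom $P_h^t(\mathbf x')$, every derived fact comes from a candidate. Fix a candidate $(\mathbf c,a)$ and write $\mathbf n=\mathbf n_{\mathbf c,a}$. To derive its fact, an assignment must send $y$ to $a$ and each $x'_r$ to $c_r$. These requirements are consistent exactly when $c_r=a$ for all $r$ with $\mathbf m(r,\top)=1$, that is, when $\mathbf m(r,\top)\le\mathbf n(r,\top)$ for all $r$.

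Every other variable belongs to a single multichain conjunction, so these conjunctions can be satisfied independently. In the one for $(r,\omega)$, values for the linking variables of a chain extend to a satisfying assignment of that chain exactly when they form an $\omega$-path from $c_r$ to $a$. The disjunctions say that the paths of different chains differ. Hence the conjunction can be satisfied exactly when $\mathbf m(r,\omega)\le\mathbf n(r,\omega)$. $\square$

**Theorem 4.4.** *If $\gamma=\beta$, then $\mathcal R_{\mathcal M}$ is faithful to $\mathcal M$. Algorithm 1 runs within Bound 4. For fixed $N$, this is $\mathcal O(C^\Delta)$ whenever $C\ge2$ and $L\ge\nu\ln(8\nu)$.*

*Proof.* Fix $\mathcal D$, a target, and a candidate with profile $\mathbf n$. By the two lemmas, it suffices to show that $\mathtt{wt}(\mathbf n)>\beta$ if and only if the algorithm outputs $\rho_{\mathbf m}$ for some $\mathbf m\le\mathbf n$.

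**Soundness.** If it does, then $\mathtt{wt}(\mathbf n)\ge\mathtt{wt}(\mathbf m)>\beta$, since weights are nonnegative.

**Completeness.** Suppose $\mathtt{wt}(\mathbf n)>\beta$. Lower positive entries by one for as long as this is possible with the weight staying above $\beta$. This ends in a minimal profile $\mathbf m\le\mathbf n$. Each positive entry of $\mathbf m$ satisfies

$$\big(\mathbf m(r,\omega)-1\big)\,\mathtt{wt}(\omega)\ \le\ \mathtt{wt}(\mathbf m)-\mathtt{wt}(\omega)\ \le\ \beta\ <\ \mathtt{wt}(\mathbf m).\tag{5}$$

The last two inequalities give $\mathtt{wt}(\omega)>0$. The first two then give $\mathbf m(r,\omega)\le\lfloor\beta/\mathtt{wt}(\omega)\rfloor+1$. Since entries with $|\omega|\le1$ are at most one in any profile, $\mathbf m$ respects all cutoffs. The algorithm therefore enumerates $\mathbf m$ and outputs $\rho_{\mathbf m}$.

**Time Complexity.** There are at most $\delta\nu$ targets. As $|\Lambda|\le\delta\nu(\nu-1)$, there are at most $\Delta$ words $\mathbf d$, and so $W\le\Delta$. For each target, lines 1 and 2 cost $\mathcal O(NL\Delta)$. Line 3 builds at most $(C+1)^W$ conjunctions at cost $\mathcal O(LWC^2)$ each. Line 4 examines at most $(C+1)^{(\nu-1)W}$ choices at cost $\mathcal O(\nu)$ each. This gives Bound 4.

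Now let $C\ge2$ and $L\ge\nu\ln(8\nu)$. A geometric sum gives

$$W\le2\big(\delta\nu(\nu-1)\big)^L\le2\Delta e^{-L/\nu}\le\frac{\Delta}{4\nu}.$$

Since $W,\nu\ge2$, both $C^2(C+1)^W$ and $(C+1)^{(\nu-1)W}$ are at most $(C+1)^{\nu W}\le C^{2\nu W}\le C^{\Delta/2}$. Each of $\delta\nu$, $L$ and $W$ is at most $\Delta$. Bound 4 is thus $\mathcal O(N\Delta^3C^{\Delta/2})$, which is $\mathcal O(NC^\Delta)$ because $\Delta^3=\mathcal O(2^{\Delta/2})$. $\square$

**Proposition 4.5.** *For every integer $C\ge1$ there is an MC model with $\delta=N=1$, $\nu=4$, $L=2$ and largest cutoff $C$ on which Algorithm 1 takes at least $C^{432}$ steps, although $\Delta=256$.*

*Proof.* Set every $\mathbf b(i,j,d)$ to $1$, and let $\beta=C-1$. There are $12$ links, hence $144$ schemas of length two, each with weight $1$ and cutoff $C$. All other cutoffs are $1$. Since $|R|=3$, line 4 examines at least $(C+1)^{3\cdot144}$ choices. $\square$

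**Corollary 4.6.** *For $\gamma=\beta$, the rules of minimal profiles form a faithful subset of $\mathcal R_{\mathcal M}$. Each has at most $C$ chains of length two or more, counted over all positions and schemas together.*

*Proof.* The completeness argument shows that the rule of every minimal profile is output, and that every prediction is derived by such a rule. Soundness passes to subsets. Suppose that $\mathbf m$ is minimal and $\rho_{\mathbf m}$ has $u\ge1$ chains of length at least two. Let $\omega$ have the least weight among their schemas. As in Equation 5, $\mathtt{wt}(\omega)>0$ and $(u-1)\mathtt{wt}(\omega)\le\mathtt{wt}(\mathbf m)-\mathtt{wt}(\omega)\le\beta$. Hence $u\le C_\omega\le C$. $\square$

## C CONVENTIONS TAKEN FROM THE ORIGINAL PROOF

In four places the main text of FRL is looser than its proof. We follow the proof each time.

1. **Weights start from zero for each target.** The printed pseudocode initialises them once, outside the loop. FRL's Auxiliary Proposition 1 requires the initialisation to be repeated.
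2. **The two copies of the empty conjunction are distinct.** FRL's Auxiliary Proposition 2 says so explicitly. Accordingly, the test "not mentioning $x$" in its lines 18–19 selects the substituted copy, which is our $\mathbf u(\top)=1$.
3. **The idle term is a multiple of the identity matrix.** It is printed as a scalar in FRL's Equation 1 and as a matrix in its Equation 4.
4. **The model acts on the encoded dataset.** Thus only complete rows supply links, as FRL's identification of paths with groundings of chains requires. A constant repeated in an incomplete row is counted once per position.
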